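# The Uniqueness of Proper Efficiency for Vector Maximization with Respect to Cones

Claude

*Autonomous unpublished manuscript*

Benson argued that his definition of proper efficiency is preferable to Borwein's. We show that it is the only definition compatible with six elementary properties of efficiency itself, none of which mentions trade-offs, weights or limits. For three or more criteria and pointed, closed convex domination cones, exactly four rules for selecting points from an outcome set have these properties. Three of them retain every efficient point of every compact set. The fourth is Benson's. The result is false for two criteria. If one property is relaxed for unbounded sets, the definitions of Benson and Borwein become the two extreme possibilities. In a Banach space, under one further requirement, weak versions of Benson's definition are the extreme possibilities for cones with a weakly compact base. Once any other cone is allowed, together with its subcones, no efficient point of a separable set can be excluded.

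## 1. INTRODUCTION

Let $f$ map a nonempty set $X$ into $\mathbf R^p$, and let $Y=f(X)$ be the set of outcomes. Nothing is assumed about $X$ or $f$, so $Y$ may be any nonempty subset of $\mathbf R^p$. Outcomes are compared by means of a *domination cone* $S$ (Yu [17]). In this paper a domination cone is always closed, convex, different from $\{0\}$, and pointed, that is, $S\cap(-S)=\{0\}$.

**DEFINITION 1.1.** A point $\bar y\in Y$ is *efficient* for $S$ if $(Y-\bar y)\cap S=\{0\}$.

Kuhn and Tucker [13] and Geoffrion [7] observed that some efficient points are anomalous, because a gain can be bought there at an incomparably smaller loss. For $S=\mathbf R^p_+$, Geoffrion excluded such points by bounding the ratios of gains to losses. Two extensions to general cones followed. For a set $C$, write $P(C)=\{\lambda c\mid\lambda\ge0,\ c\in C\}$. For $w\in C$, write $T(C,w)$ for the set of limits of sequences $\lambda_k(w^k-w)$ with $\lambda_k\ge0$, $w^k\in C$ and $w^k\to w$.

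**DEFINITION 1.2.** An efficient point $\bar y$ is *properly efficient in the sense of Borwein* [4] if $T(Y-S,\bar y)\cap S=\{0\}$. It is *properly efficient in the sense of Benson* [3] if
$$\operatorname{cl}P(Y-S-\bar y)\cap S=\{0\}.$$

Benson recommended his definition because it agrees with Geoffrion's on the orthant, as Borwein's does not. This argument takes Geoffrion's definition as given, and it does not rule out other extensions. Many further definitions have appeared, among them those of Hartley [10], Henig [11], Borwein and Zhuang [5], and Ginchev, Guerraggio and Rocca [8]. Implications among the principal definitions were charted by Guerraggio, Molho and Zaffaroni [9]. Recent work treats their scalarization in normed spaces [6] and the invariance of Geoffrion's definition under transformations of the criteria [14]. All of this work concerns definitions already proposed. Axiomatic descriptions exist for Pareto choice from finite sets [1] and for Pareto dominance [16], but we know of none for proper efficiency.

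Here we ask which definitions are possible at all. We consider every rule that depends only on $Y$ and $S$, and we require it to retain six properties of efficiency. These are given in Section 2. In Section 3 we determine all such rules for $p\ge3$. A rule which excludes even one efficient point of one compact set turns out to coincide with Benson's definition for every set and every cone. In Section 4 we locate Borwein's definition and several others relative to this result, and we show that $p\ge3$ is necessary. Section 5 treats outcomes in a Banach space, and Section 6 gives our conclusions.

## 2. CONSISTENT SOLUTION CONCEPTS

A cone is *simplicial* if it is generated by a basis of $\mathbf R^p$. Fix any family $\mathcal S$ of domination cones which contains the simplicial cones. For instance, $\mathcal S$ may consist of all domination cones, of those with interior points, or of the polyhedral ones.

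A *solution concept* $E$ assigns a subset $E(Y,S)$ of $Y$ to each nonempty $Y\subseteq\mathbf R^p$ and each $S\in\mathcal S$. We write $E\subseteq E'$ if $E(Y,S)\subseteq E'(Y,S)$ for all $Y$ and $S$.

**DEFINITION 2.1.** A solution concept is *consistent* if it has the following properties.

- **(A1)** Every point of $E(Y,S)$ is efficient, and $E(\{y\},S)=\{y\}$.
- **(A2)** $E(Y+a,S)=E(Y,S)+a$ for every vector $a$.
- **(A3)** If $\bar y\in E(Y,S)$ and $\bar y\in Y'\subseteq Y$, then $\bar y\in E(Y',S)$.
- **(A4)** $E(Y_1,S)\cap E(Y_2,S)\subseteq E(Y_1\cup Y_2,S)$.
- **(A5)** $E(Y,S)\subseteq E(Y-S,S)$.
- **(A6)** If $S\subseteq\bigcup_\alpha S_\alpha$, all these cones being in $\mathcal S$, then $\bigcap_\alpha E(Y,S_\alpha)\subseteq E(Y,S)$.

A solution concept is *discriminating* if, for some compact $Y$ and some $S\in\mathcal S$, the set $E(Y,S)$ omits an efficient point.

Properties (A3) and (A4) are the contraction and expansion conditions of choice theory (Sen [15]). Property (A5) says that adding dominated outcomes does not disqualify a solution. Property (A6) says that a point can be rejected only on account of some direction in $S$. When $\mathcal S$ contains the half-lines, (A6) means precisely that a point is a solution for $S$ if and only if it is a solution for each half-line in $S$.

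The next definition distinguishes three ways in which an efficient point can be anomalous.

**DEFINITION 2.2.** An *anomaly* for $S$ is a sequence of nonzero vectors $z^k$ such that $z^k/\|z^k\|$ converges to a point of $S$ and $\|z^k\|$ converges to some $\rho\in[0,\infty]$. Its *grade* is 1 if $\rho=0$, 2 if $0<\rho<\infty$, and 3 if $\rho=\infty$.

For $m=0,1,2,3$, let $E_m(Y,S)$ be the set of efficient points $\bar y$ such that $Y-\bar y$ contains no anomaly for $S$ of grade greater than $m$.

Thus $E_3$ is efficiency. The concepts $E_2$ and $E_1$ select nothing if $Y$ has an asymptotic direction in $S\setminus\{0\}$. Otherwise $E_2$ selects the efficient points, and $E_1$ selects the points of $Y$ which are efficient in $\operatorname{cl}Y$. On compact sets, $E_1$, $E_2$ and $E_3$ all coincide with efficiency.

**LEMMA 2.1.** *For $p\ge2$, the concepts $E_0,E_1,E_2,E_3$ are distinct and consistent. The concept $E_0$ is Benson's, and it is discriminating.*

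*Proof.* Let $Z=Y-\bar y$. We first show that if $Z-S$ contains an anomaly, then $Z$ contains one of at least the same grade. Let the given anomaly be
$$z^k-s^k=r_ks+o(r_k),$$
where $z^k\in Z$, $s^k\in S$, $r_k=\|z^k-s^k\|$, and $s$ is a unit vector in $S$. The vector $v^k=r_ks+s^k$ lies in $S$, and $\|v^k\|\ge r_k\operatorname{dist}(s,-S)$. This distance is positive because $S$ is closed and pointed. Hence $z^k=v^k+o(\|v^k\|)$, and a subsequence of $\{z^k\}$ is the required anomaly.

Pointedness also shows that an efficient point of $Y$ is efficient in $Y-S$. Thus each $E_m$ satisfies (A5). Properties (A1)–(A3) are immediate. An anomaly in a union of two sets has a subsequence in one of them, which gives (A4). Each point of $S$, and in particular the limiting direction of an anomaly, belongs to one of the cones of a cover. This gives (A6).

A nonempty set $W$ contains no anomaly if and only if $\operatorname{cl}P(W)\cap S=\{0\}$. By the first paragraph, $E_0$ is therefore Benson's concept.

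Finally, take $S=\mathbf R^p_+$ and the three sequences
$$(1/k,-1/k^2,0,\dots,0),\qquad(1,-1/k,0,\dots,0),\qquad(k,-1,0,\dots,0).\tag{2.1}$$
If $Y$ consists of $0$ and the $m$th sequence, then $0\in E_m(Y,S)\setminus E_{m-1}(Y,S)$. For $m=1$ this set $Y$ is compact. ∎

## 3. UNIQUENESS THEOREMS

Throughout this section $E$ is consistent. By (A2), it suffices to decide when the origin is selected. We say that $S$ *admits* a set $Z$ if $0\in E(Z\cup\{0\},S)$.

Subsets and finite unions of admitted sets are admitted. If $S$ admits $Z$, then $Z$ misses $S\setminus\{0\}$, and $S$ admits $(Z\cup\{0\})-S$. In particular, $S$ admits $-S$.

Three lemmas precede the main theorem. The covering argument in the first is related to Henig's separation of cones [11].

**LEMMA 3.1.** *If $Z$ contains no anomaly for $S\in\mathcal S$, then $S$ admits $Z$. Consequently $E_0\subseteq E$.*

*Proof.* The set $K$ of unit vectors in $\operatorname{cl}P(Z)$ is compact and disjoint from $S$. Since $S$ is pointed, its dual cone $S^*$ is the closure of its interior. For $v\in K$, the open set
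$$\{\lambda\in\operatorname{int}S^*\mid\langle\lambda,v\rangle<0\}$$
is therefore nonempty, and it contains a basis $\lambda^1,\dots,\lambda^p$. The cone $C=\{y\mid\langle\lambda^i,y\rangle\ge0\text{ for all }i\}$ is simplicial, contains $S$, and satisfies $v\in\operatorname{int}(-C)$.

By compactness, $Z$ is covered by finitely many cones $-C$ of this kind, together with $\{0\}$. Each $C$ admits $-C$. Hence $S$ admits $-C$, by (A6) applied to the single cone $C$. Now use (A4) and (A3). ∎

Call a sequence of nonzero vectors $z^k$ *tolerated* if $z^k/\|z^k\|$ converges to some $s$, and some cone in $\mathcal S$ which contains $s$ admits the set $\{z^k\}$. A subsequence of a tolerated sequence is tolerated.

**LEMMA 3.2.** *Let $\{z^k\}$ be tolerated, and let $C$ be a simplicial cone containing none of its terms. Then $C$ admits $\{z^k\}$. Moreover, if $w^k\in z^k-C$ and $w^k/\|w^k\|$ converges to a point of $C$, then $\{w^k\}$ is tolerated.*

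*Proof.* Let $s$ be the limiting direction of $\{z^k\}$, and let $S\ni s$ admit this sequence. The set $K$ consisting of $s$ and the vectors $z^k/\|z^k\|$ is compact.

A unit vector $t\in C$ other than $s$ does not belong to $K$. It is therefore interior to a simplicial cone $C_t$ so narrow that $C_t\cap K=\varnothing$. By Lemma 3.1, $C_t$ admits $\{z^k\}$. The cones $C_t$, together with $S$, cover $C$. The first assertion follows from (A6), and the second then follows from (A5) and (A3). ∎

The next lemma is the main step. It shows that a concept which tolerates one anomaly must tolerate arbitrarily small losses in exchange for gains of the same order, and must do so in every direction.

**LEMMA 3.3.** *Let $p\ge3$. Every tolerated sequence has a subsequence $\{z^k\}$ with the following property, where $r_k=\|z^k\|$. If $u$ and $e$ are linearly independent, and if*
$$\varepsilon_k>0,\qquad\varepsilon_k/r_k\to0,\tag{3.1}$$
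*then the sequence $\{r_ku-\varepsilon_ke\}$ is tolerated.*

*Proof.* We show that (i) one sequence of the stated form is tolerated, that (ii) $e$ and $\{\varepsilon_k\}$ may then be changed freely, and that (iii) $u$ may be changed freely.

(i) Let $s$ be the limiting direction. By (A1), no $z^k$ is a positive multiple of $s$, so $z^k\notin\mathbf Rs$ for large $k$. The line $\mathbf Rs$ is the common kernel of finitely many linear functionals. After passing to a subsequence, we can thus find a linear functional $g$ with $g(s)=0$ and $g(z^k)<0$ for all $k$.

Choose a basis $b^1=s,b^2,\dots,b^p$ with $g(b^i)\ge0$ for all $i$. The cone $C$ which it generates contains no $z^k$. Put $v=b^1+\dots+b^p$. Choose numbers $\delta_k$ satisfying (3.1) which bound the absolute values of the coordinates of $z^k-r_ks$ in this basis. Then
$$z^k-(r_ks-\delta_kv)\in C.$$
By Lemma 3.2, $\{r_ks-\delta_kv\}$ is tolerated. The vectors $s$ and $v$ are independent.

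(ii) Suppose that $\{r_ku-\delta_kv\}$ is tolerated, where $u,v$ are independent and $\{\delta_k\}$ satisfies (3.1). Let $e\notin\mathbf Ru$, and let $\{\varepsilon_k\}$ satisfy (3.1).

Assume first that $u,v,e$ are independent, and complete them to a basis. Let $C_+$ be the cone generated by this basis. Let $C_-$ be the cone generated by the same basis with $v$ replaced by $-v$.

No vector $r_ku-\delta_kv$ lies in $C_+$, since its $v$-coordinate is negative. Subtracting $\varepsilon_ke\in C_+$, we see from Lemma 3.2 that
$$\{r_ku-\delta_kv-\varepsilon_ke\}$$
is tolerated. No term of this sequence lies in $C_-$, since its $e$-coordinate is negative. Subtracting $-\delta_kv\in C_-$, we see that $\{r_ku-\varepsilon_ke\}$ is tolerated.

If $e$ lies in the plane spanned by $u$ and $v$, choose $e'$ outside that plane. Apply the preceding argument to pass from $v$ to $e'$, and again to pass from $e'$ to $e$.

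(iii) Call $u\ne0$ *good* if the conclusion of the lemma holds for this $u$, for all $e\notin\mathbf Ru$ and all sequences (3.1). By (i) and (ii), $s$ is good.

Let $u$ be good and let $u'\notin\mathbf Ru$. Choose $e$ outside the plane spanned by $u$ and $u'$, and let $C$ be generated by a basis beginning with $u',\,u-u',\,e$. For any sequence (3.1), the tolerated sequence $\{r_ku-\varepsilon_ke\}$ has no term in $C$. Subtracting $r_k(u-u')\in C$ shows that $\{r_ku'-\varepsilon_ke\}$ is tolerated. By (ii), $u'$ is good. Every nonzero vector is reached from $s$ in at most two such steps. ∎

We can now determine all consistent concepts.

**THEOREM 3.1.** *Let $p\ge3$. The consistent solution concepts are exactly $E_0$, $E_1$, $E_2$ and $E_3$.*

*Proof.* These four concepts are consistent by Lemma 2.1. Conversely, let $E$ be consistent. Let $m$ be the largest grade of a sequence which, for some $S\in\mathcal S$, is an anomaly for $S$ and is admitted by $S$. Put $m=0$ if there is no such sequence.

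By (A1)–(A3), $E\subseteq E_m$. If $m=0$, Lemma 3.1 completes the proof. Otherwise take a tolerated anomaly of grade $m$, and let $\{r_k\}$ be given by Lemma 3.3. We must show that $S$ admits $Z$ whenever $0\in E_m(Z,S)$.

*Simplicial cones.* Let $S$ be generated by the basis $b^1,\dots,b^p$, and put $u^j=\sum_{i\ne j}b^i$. For $z=\sum_iz_ib^i$, define the largest gain and the largest loss by
$$\gamma(z)=\max_iz_i,\qquad\ell(z)=\max_i(-z_i).$$
Since $0$ is efficient, $\ell(z)>0$ for all $z\in Z\setminus\{0\}$.

Let $R>0$, and let $\{\varepsilon_k\}$ satisfy (3.1). For each $j$, the sequence $\{r_kRu^j-\varepsilon_kb^j\}$ is tolerated by Lemma 3.3, and it has no term in $S$. By Lemma 3.2, $S$ admits it. If $\gamma(z)\le Rr_k$ and $z_j\le-\varepsilon_k$, then $z\in r_kRu^j-\varepsilon_kb^j-S$. It follows from (A3)–(A5) that $S$ admits
$$D=(-S)\cup\bigcup_k\{z\mid\gamma(z)\le Rr_k,\ \ell(z)\ge\varepsilon_k\}.\tag{3.2}$$

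*Case 1.* $m=3$. Here $r_k\to\infty$. With $R=1$ and $\varepsilon_k=1/k$, we have $Z\subseteq D$.

In the remaining cases $Z$ contains no anomaly of grade 3. Hence $\operatorname{dist}(z/\|z\|,S)$ is bounded away from zero on the part of $Z$ outside some ball. That part is admitted by Lemma 3.1, so we may assume that $Z$ is bounded.

*Case 2.* $m=2$. Here $\inf_kr_k>0$. Choose $R$ so that $Rr_k\ge\sup_Z\gamma$ for all $k$, and put $\varepsilon_k=1/k$. Again $Z\subseteq D$.

*Case 3.* $m=1$. Here $r_k\to0$ and $\operatorname{cl}Z\cap S=\{0\}$. Choose $R$ so that $Rr_1\ge\sup_Z\gamma$. For each $k$, the function $\ell$ is positive on the compact set
$$\{z\in\operatorname{cl}Z\mid\gamma(z)\ge Rr_{k+1}\}.$$
Choose a lower bound $\varepsilon_k\in(0,r_k/k]$ for $\ell$ on this set.

If $z\in Z$ and $\gamma(z)\le0$, then $z\in-S$. If $\gamma(z)>0$, let $k$ be the largest index with $\gamma(z)\le Rr_k$. Then $\gamma(z)>Rr_{k+1}$, so $\ell(z)\ge\varepsilon_k$. Thus $Z\subseteq D$ in this case also.

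*General cones.* Let $S\in\mathcal S$, and let $L$ be its linear span. Choose a basis of a complement of $L$. Let $O$ range over the finitely many closed orthants of this complement, with $O=\{0\}$ if $L=\mathbf R^p$. The sets $Z_O=Z\cap(L-O)$ cover $Z$.

The cone $L-O$ is closed, and
$$(L-O)\cap(S+O)=S.$$
Hence any point of $Z_O$ in $S+O$ lies in $S$, and any anomaly for $S+O$ in $Z_O$ is an anomaly for $S$. Consequently $0\in E_m(Z_O,C)$ for every simplicial cone $C\subseteq S+O$. By the first part of the proof, each such $C$ admits $Z_O$.

These cones cover $S$, because $S+O$ spans $\mathbf R^p$ and so each nonzero point of $S$ belongs to a basis contained in $S+O$. By (A6), $S$ admits $Z_O$. By (A4), $S$ admits $Z$. ∎

Since $E_1$, $E_2$ and $E_3$ are not discriminating, we obtain the following result.

**THEOREM 3.2.** *Let $p\ge3$. Benson's proper efficiency is the only solution concept which is consistent and discriminating. In particular, it is the only consistent concept which agrees with Geoffrion's definition on the nonnegative orthant.*

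The second sentence uses the equivalence on the orthant proved in [3, Theorem 3.2]. That equivalence also shows that Geoffrion's bound on trade-offs need not be postulated. It follows from consistency and the decision to exclude one efficient point of one compact set.

*Remark.* The dichotomy does not depend on unbounded or nonclosed sets. Let $p\ge3$, and suppose that $E$ is defined only for compact sets and satisfies (A1)–(A4) and (A6) there. Replace (A5) by the requirement that $E(Y,S)\subseteq E(Y',S)$ for compact $Y'$ with $Y\subseteq Y'\subseteq Y-S$. Then $E$ is either efficiency or Benson's concept. Indeed, only $m=0$ and $m=1$ can occur in the proof above. All the tolerated sequences used then tend to $0$, and the sets $-C$ and $D$ are needed only through their compact subsets.

## 4. COMPARISON OF DEFINITIONS

Borwein's concept is discriminating and differs from Benson's, so it cannot be consistent when $p\ge3$. The following example shows where it fails.

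**EXAMPLE 4.1.** Let $S=\mathbf R^3_+$, and let $Y$ be the closed set consisting of $0$ and the points $z^k=(k^2,k,-1/k)$.

For each half-line $H\subseteq S$, the distances $\operatorname{dist}(z^k,H)$ are positive and tend to infinity. Thus $Y-H$ coincides with $-H$ near the origin, and $0$ is properly efficient for $H$ in Borwein's sense.

On the other hand, $(1/j,0,-1/j^2)\in Y-S$ for every $j\ge1$. Hence $(1,0,0)\in T(Y-S,0)$. Borwein's definition rejects $0$ for the cone $S$, although it accepts $0$ for every direction in $S$.

The set in this example is unbounded. Call a concept *weakly consistent* if it satisfies (A1)–(A5), and satisfies (A6) whenever $Y$ is bounded or the cover consists of a single cone. Let $E_{\rm Bo}$ denote Borwein's concept.

**THEOREM 4.1.** *Let $p\ge3$. Both $E_0$ and $E_{\rm Bo}$ are weakly consistent and discriminating. Every weakly consistent, discriminating concept $E$ satisfies*
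$$E_0\subseteq E\subseteq E_{\rm Bo},$$
*and all three agree on bounded sets.*

*Proof.* Put $Z=Y-\bar y$. An efficient point belongs to $E_{\rm Bo}(Y,S)$ exactly when $Z-S$ contains no anomaly of grade 1. From this description, $E_{\rm Bo}$ satisfies (A1)–(A5), satisfies (A6) for a single cone, and contains $E_0$.

Suppose that $Z$ contains an anomaly of grade 2, say $z^k\to s\in S\setminus\{0\}$. Choose $t_k\in(0,1]$ with $t_k\to0$ and $\|z^k-s\|/t_k\to0$. For large $k$, the points $z^k-(1-t_k)s$ form an anomaly of grade 1 in $Z-S$. It follows that $E_{\rm Bo}=E_0$ on bounded sets. Hence $E_{\rm Bo}$ is weakly consistent and discriminating.

Now let $E$ be weakly consistent. The proof of Lemma 3.1 uses (A6) only for a single cone, so $E_0\subseteq E$. If $E\not\subseteq E_{\rm Bo}$, then (A5) and (A3) give a tolerated anomaly of grade 1. When Lemma 3.3 is applied to it, Lemma 3.2 is needed only for sequences tending to $0$. For compact $Z$, Case 3 and the last part of the proof of Theorem 3.1 likewise apply (A6) only to bounded sets. These arguments therefore remain valid. They show that $E$ selects every efficient point of every compact set, so $E$ is not discriminating. ∎

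None of (A2)–(A6) can be omitted from Theorem 3.2. Each concept below is discriminating, differs from $E_0$, and has all the properties except the one indicated.

| Property omitted | Points selected |
|---|---|
| (A2) | All efficient points, except that the origin must be proper in Benson's sense |
| (A3) | All efficient points if $Y$ has an interior point, and Benson's points otherwise |
| (A4) | The maximizers over $Y$ of $\langle\lambda,\cdot\rangle$, for $\lambda\in\operatorname{int}S^*$ (compare Hurwicz [12]) |
| (A5) | The efficient points with $T(Y,\bar y)\cap S=\{0\}$ |
| (A6) | Borwein's properly efficient points |

The only verification that is not immediate is (A6) in the third row. By separation from a compact base of $S$, the condition there holds exactly when the closed convex cone generated by $Y-\bar y$ meets $S$ only at $0$. This condition clearly satisfies (A6).

The last example shows that the assumption $p\ge3$ is necessary, and that (A6) cannot be restricted to finite covers. It is patterned on higher-order proper efficiency [8].

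**EXAMPLE 4.2.** Fix $q>1$ and put $\varphi(t)=\min\{t,t^q\}$. Let $\bar y\in G_q(Y,S)$ if there is $c>0$ such that
$$\operatorname{dist}(z,S)\ge c\,\varphi(\|z\|)\qquad\text{for all }z\in Y-\bar y.$$
Properties (A1)–(A4) are clear.

For (A5), choose $\kappa\in(0,1]$ with $\|s+s'\|\ge\kappa\|s'\|$ for all $s,s'\in S$. Let $w=z-s$, with $z\in Y-\bar y$ and $s\in S$. Let $s'$ be the point of $S$ nearest to $w$, and put $d=\|w-s'\|$. Either $d\ge\kappa\|w\|/4$, or else $\|z\|\ge\kappa\|s'\|-d\ge\kappa\|w\|/2$. In the latter case
$$d\ge\operatorname{dist}(z,S)\ge c(\kappa/2)^q\varphi(\|w\|).$$
Thus (A5) holds.

Property (A6) holds for finite covers in every dimension. When $p=2$ it holds for all covers, because the distance from an exterior point to $S$ is attained on one of at most two boundary half-lines.

For $a\ge1$ and $Y=\{(t,-t^a,0,\dots,0)\mid0\le t\le1\}$, we have $0\in G_q(Y,\mathbf R^p_+)$ if and only if $a\le q$. Hence the concepts $G_q$ are distinct and discriminating. For two criteria they form a continuum of consistent concepts.

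## 5. OUTCOMES IN A BANACH SPACE

Let the outcomes now lie in a real Banach space $V$ of dimension at least three. Properties (A1)–(A6), Benson's definition and the word "admits" keep their meanings. In the definition of a discriminating concept, we now require the compact set to lie in a finite-dimensional subspace. We also add one property, which in $\mathbf R^p$ follows from Lemma 3.1.

- **(A7)** If $S$ is a half-line, and $\bar y$ maximizes over $Y$ a continuous linear functional which is positive on $S\setminus\{0\}$, then $\bar y\in E(Y,S)$.

Write $[t]=\mathbf R_+t$. By (A7), $[t]$ admits the half-space $\{h\le0\}$ whenever $h\in V^*$ and $h(t)>0$.

Let $\mathcal W$ be the family of cones with a weakly compact base. These are the cones $P(K)$ with $K$ nonempty, convex and weakly compact, and $0\notin K$. The family $\mathcal W$ contains all finite-dimensional domination cones.

We use two variants of Benson's definition. Let $\bar y\in B_w(Y,S)$ if the weak closure of $P(Y-S-\bar y)$ meets $S$ only at $0$. Let $\bar y\in B_s(Y,S)$ if no sequence in $P(Y-S-\bar y)$ converges weakly to a nonzero point of $S$.

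**THEOREM 5.1.** *On the family $\mathcal W$, the concepts $B_w$ and $B_s$ are discriminating and satisfy (A1)–(A7). Every concept $E$ on $\mathcal W$ with these properties satisfies*
$$B_w\subseteq E\subseteq B_s.$$
*In particular, $E(Y,S)$ is Benson's properly efficient set whenever $Y-S$ is convex.*

*Proof.* Put $Z=Y-\bar y$. We show that (i) the two concepts have the stated properties, that (ii) $B_w\subseteq E$, and that (iii) $E\subseteq B_s$. The last assertion then follows because a convex set has the same weak and norm closures.

(i) Both definitions are unchanged if $P(Z-S)$ is replaced by $P(Z)$. To see this, let $S=P(K)$, and let a net $x^i-t_ib^i$ converge weakly to $s\in S\setminus\{0\}$, where $x^i\in P(Z)$, $t_i\ge0$ and $b^i\in K$. Along a subnet, $\theta_i=(1+t_i)^{-1}\to\theta\in[0,1]$ and $b^i\to b\in K$ weakly. Then
$$\theta_ix^i\to\theta s+(1-\theta)b\in S\setminus\{0\}\quad\text{weakly}.$$
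For sequences, use the Eberlein–Šmulian theorem to obtain a subsequence.

Property (A6) is evident from the form without $-S$, and the other properties are evident from the original form. The first sequence in (2.1), placed in any plane, shows that both concepts are discriminating.

(ii) Let $\bar y\in B_w(Y,S)$ and $t\in S\setminus\{0\}$. Some weak neighborhood $\{x\mid|h_i(x-t)|<1,\ i=1,\dots,n\}$ of $t$ misses $P(Z)$. Choose $h\in V^*$ with $h(t)=1$, and put $g_i=h_i-h_i(t)h$.

If $h(z)>|g_i(z)|$ for all $i$, then $z/h(z)$ belongs to this neighborhood. Hence $Z$ is covered by the $2n$ half-spaces $\{h\pm g_i\le0\}$. Since $(h\pm g_i)(t)=1$, the half-line $[t]$ admits $Z$. By (A6), $S$ admits $Z$.

(iii) Suppose that $S$ admits $Z$, and that a sequence in $P(Z)$ converges weakly to $s\in S\setminus\{0\}$. Choose $h\in V^*$ with $h(s)=1$. We obtain points
$$z^k=r_k(s+v^k)\in Z,\qquad r_k>0,\quad h(v^k)=0,\quad v^k\to0\text{ weakly}.$$
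By (A1), $v^k\ne0$. Baire's theorem, applied in the annihilator of $s$, gives $g\in V^*$ with $g(s)=0$ and $g(v^k)\ne0$ for all $k$. After a change of sign and passage to a subsequence, $\delta_k=-g(v^k)>0$. Also $\delta_k\to0$. Choose $e$ with $h(e)=0$ and $g(e)=1$.

Let $K$ be the closed convex hull of $s$ and the points $c^k=s+2(v^k+\delta_ke)$. By Krein's theorem on closed convex hulls, $K$ is weakly compact. It lies in $\{h=1,\ g=0\}$, so $C=P(K)$ belongs to $\mathcal W$.

The half-line $[s]$ admits $\{z^k\}$, because $S$ does. The weak closure of $P(\{z^k\})$ is the union of $[s]$ and the half-lines $[z^k]$, and it meets $C$ only in $[s]$. By (i) and (ii), every other half-line in $C$ also admits $\{z^k\}$. Hence $C$ admits $\{z^k\}$. By (A5), $C$, and therefore $[s]$, admits the sequence
$$z^k-\tfrac12r_kc^k=r_k(\tfrac12s-\delta_ke).$$

Let $F$ be any finite-dimensional subspace containing $s$ and $e$, with $\dim F\ge3$. The restriction of $E$ to sets and cones in $F$ is consistent, and we have just shown that it is not Benson's concept. By Theorem 3.2, it selects every efficient point of every compact set.

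Any given finite-dimensional compact set and any given half-line lie together in such a subspace $F$. By (A6), $E$ is not discriminating, which is a contradiction. ∎

The two bounds can differ for nonconvex sets. In $\ell^2$ with orthonormal basis $e^0,e^1,\dots$, take $S=[e^0]$ and $Y=\{0\}\cup\{e^0+\sqrt k\,e^k\mid k\ge1\}$. It is well known that $0$ is in the weak closure of $\{\sqrt k\,e^k\mid k\ge1\}$, whereas weakly convergent sequences are bounded. Thus $0\in B_s(Y,S)\setminus B_w(Y,S)$.

A weakly compact base is a familiar sufficient condition in the infinite-dimensional theory. The next theorem shows that here it is necessary. We need the following theorem of Kadec and Pełczyński [2, Theorem 1.5.6]: if a bounded subset of a Banach space is bounded away from $0$ and contains no basic sequence, then its weak closure is weakly compact and does not contain $0$.

**THEOREM 5.2.** *Let $S_0$ be a domination cone in $V$ without a weakly compact base. Let $\mathcal S$ be a family of domination cones containing $\mathcal W$ and all domination cones contained in $S_0$. If a concept $E$ on $\mathcal S$ satisfies (A1)–(A7), then $E(Y,S)$ is the whole efficient set for every separable $Y$ and every $S\in\mathcal S$.*

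*Proof.* The unit vectors of $S_0$ include a basic sequence. Otherwise their weak closure $K\subseteq S_0\setminus\{0\}$ would be weakly compact. Since $S_0$ is pointed, at each point of $K$ some functional in $S_0^*$ is positive. A finite sum $h$ of these would satisfy $h\ge c>0$ on $K$. Then $S_0\cap\{h=1\}$, a weakly closed subset of $[0,1/c]K$, would be a weakly compact base.

Let $\{b^n\}$ be such a sequence. Extend its coordinate functionals to a bounded sequence $\{b_n^*\}$ in $V^*$. Let $V_0$ be any separable closed subspace containing all the $b^n$. We shall prove that
$$[u]\text{ admits }V_0\setminus[u]\qquad\text{for every }u\in V_0\setminus\{0\}.\tag{5.1}$$
This suffices. Given an efficient point $\bar y$ and $u\in S\setminus\{0\}$, choose $V_0$ to contain $Y-\bar y$ and $u$. Then $[u]$ admits $Y-\bar y$, and (A6) gives $\bar y\in E(Y,S)$.

(i) For an infinite set $N$ of indices, let $C_N$ be the cone of convergent sums $\sum_{n\in N}a_nb^n$ with $a_n\ge0$. It is a closed subcone of $S_0$, so it belongs to $\mathcal S$. We claim that $C_N$ admits $V_0\setminus C_N$.

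For each $x\in V_0\setminus C_N$ there is $g\in V^*$ which is negative at $x$, is nonnegative on $C_N$, and vanishes at all but at most one $b^n$ with $n\in N$. If $x$ is outside the closed span of these vectors, take a functional annihilating that span. Otherwise take a coordinate functional.

By separability, $V_0\setminus C_N$ is covered by bounded sets $D_1,D_2,\dots$ such that $g_j\le-1$ on $D_j$, for functionals $g_j$ of this kind. Choose $n_1<n_2<\cdots$ in $N$ with $g_j(b^{n_j})=0$. Let $\rho_j\ge1$ bound the norm on $D_j$, and put
$$Z_j=D_j+4^j\rho_jb^{n_j}.$$

Fix $t\in C_N\setminus\{0\}$, and choose $n\in N$ with $b_n^*(t)>0$. For small $\eta>0$, the functional
$$h=b_n^*-\eta\sum_j2^{-j}b_{n_j}^*$$
is positive at $t$. If $n_j\ne n$, then $h\le\rho_j(\|h\|-\eta2^j)$ on $Z_j$. Thus all but finitely many of the sets $Z_j$ lie in $\{h\le0\}$.

Each remaining $Z_j$ is bounded and satisfies $g_j\le-1$. It therefore lies in $\{g_j+\eta_jh\le0\}$ for small $\eta_j>0$, and $g_j+\eta_jh$ is positive at $t$. By (A7), (A4) and (A3), $[t]$ admits $\bigcup_jZ_j$. By (A6), so does $C_N$. Since $D_j\subseteq Z_j-C_N$, the claim follows from (A5).

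(ii) Choose infinite sets $N,N'$ with $N\cap N'=\{n\}$. Then $C_N\cap C_{N'}=[b^n]$. By (i) and (A6), $[b^n]$ admits both $V_0\setminus C_N$ and $V_0\setminus C_{N'}$. It therefore admits their union, $V_0\setminus[b^n]$.

(iii) Let $u\in V_0\setminus\{0\}$, and let $b=b^n$ be independent of $u$. Let $\Pi$ be the plane which they span, and let $\pi$ be a continuous projection of $V$ onto $\Pi$. Let $C$ be the cone generated by $u$ and $b-u$. Put
$$Z'=\{x\in V_0\setminus\Pi\mid\pi x\in[b]\}.$$
By (ii), $[b]$ admits $Z'$. For any other half-line $[t]\subseteq C$, choose a linear functional $h$ on $\Pi$ with $h(b)=0$ and $h(t)>0$. Then $h\circ\pi$ vanishes on $Z'$, so $[t]$ admits $Z'$ by (A7). Hence $C$ admits $Z'$.

If $x\in V_0\setminus\Pi$, then $Rb-\pi x\in C$ for large $R$, and $x+Rb-\pi x\in Z'$. Thus $V_0\setminus\Pi\subseteq Z'-C$. It follows that $C$, and hence $[u]$, admits $V_0\setminus\Pi$.

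Apply this to two vectors $b^n,b^{n'}$ such that $u,b^n,b^{n'}$ are independent. The two planes meet in $\mathbf Ru$, so $[u]$ admits $V_0\setminus\mathbf Ru$. Since $[u]$ also admits $-[u]$, we obtain (5.1). ∎

Theorem 5.2 applies when $S_0$ is the usual positive cone of $\ell^q$ or $L^q[0,1]$, $1\le q<\infty$, or of $C[0,1]$. These spaces are separable. On any family of cones as in the theorem, efficiency is therefore the only concept satisfying (A1)–(A7).

## 6. CONCLUSION

For finitely many criteria, at least three in number, properties (A1)–(A6) leave no choice in the definition of proper efficiency. A rule with these properties either retains every efficient point of every compact outcome set, or it is Benson's rule. If the covering property is relaxed for unbounded sets, Benson's definition is the most restrictive discriminating rule and Borwein's is the least restrictive.

In a Banach space, with (A7) added, Benson's definition is still forced for discriminating rules on cones with a weakly compact base whenever $Y-S$ is convex. For nonconvex sets it is determined only between its two weak versions. On any larger family of cones closed under passage to subcones, a definition which excludes an efficient point of a separable set must give up one of the seven properties.
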